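# Perfect Clustering of Functional Data with Scale Differences: The Sharp Threshold under an Unknown Covariance Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $n$ Gaussian curves from populations of different scales can be clustered without a single error, the covariance operator being unknown. For a class of spectra that includes polynomial and exponential decay, the sharp threshold for the gap between log-scales is
$$\Big\{\frac{12\log n}{n\,(1+4\pi^2\int\rho^3)}\Big\}^{1/2},$$
where $\rho$ is the Marchenko–Pastur density of the log-eigenvalues of the Gram matrix. Above the threshold, a recursive binary splitting algorithm recovers the number of populations and every label with probability tending to one. It needs two eigendecompositions and no knowledge of the means, scales or covariance. Below the threshold, every procedure based on inner products fails, and every procedure whatsoever fails in a local minimax sense. Over all covariance operators of infinite rank, the sharp threshold is $\sqrt{12\log n/n}$. In contrast, binary splitting by the maximum mean discrepancy of a fixed kernel misclassifies a positive fraction of the curves at any fixed scale ratio.

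## 1. Introduction

Functional data can often be classified with vanishing error (Delaigle and Hall, 2012). For Gaussian populations, this is explained by the mutual singularity of their laws (Berrendero et al., 2018). Delaigle et al. (2019) obtained a similar phenomenon in clustering, provided that the means differ.

Chakrabarty, Chakraborty and De (2025) drew attention to the *scale problem*, in which the covariance operators are proportional and the means may coincide. Their CURBS algorithms split the sample recursively by maximizing a weighted maximum mean discrepancy (MMD). They prove perfect clustering for oracle versions, which are given the empirical distribution of each population. This leaves open when perfect clustering is possible from the data alone.

Singularity does not settle that question. If the covariance operator is known, one centred curve reveals its scale exactly, through the average of its squared standardized principal component scores. If it is unknown, the standardization must be learned from the same $n$ unlabelled curves.

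The closest work in the functional setting is that of Cuesta-Albertos and Dutta (2016, 2023), who separate Gaussian populations asymptotically by truncated Mahalanobis distances. These are consistency results and give no threshold. In dimension proportional to $n$, the weights of Tyler's estimator concentrate at the rate $\sqrt{\log n/n}$ (Zhang et al., 2016; Romanov et al., 2023). For centred data, this implicitly estimates individual scales at that rate, with an unspecified constant. Sharp thresholds and error exponents are known for mixtures with separated means (Chen and Yang, 2021; Ndaoud, 2022), also under unknown covariances (Davis et al., 2021; Chen and Zhang, 2024; Huang and Gu, 2025). They do not cover the scale problem in a function space.

Our approach is to study the likelihood of the Gram matrix. Its density involves an integral over orthonormal frames. We show that its score is nevertheless approximated, with very high probability, by a simple statistic that does not involve the covariance operator. That statistic gives both the algorithm and the lower bound. The contributions are the following.

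1. We give algorithms that are perfect above an explicit threshold, for unknown means and an unknown number of populations (Theorem 1).
2. We prove that the threshold is sharp, including its constant, for each spectrum in our class (Theorem 2).
3. We find the sharp minimax threshold with no assumption on the decay of the eigenvalues (Theorem 3).
4. We show that the oracle guarantee for CURBS does not extend to the data-driven algorithms (Proposition 2).

Section 2 defines the threshold and Section 3 describes the algorithms. Section 4 states the main results, Section 5 gives examples, and Section 6 discusses limitations.

## 2. Prologue: The effective dimension of a covariance operator

Let $\mathcal H$ be a separable real Hilbert space. We observe
$$X_i=\mu_{z_i}+e^{\theta_{z_i}}Y_i,\qquad i=1,\dots,n,$$
where $z_i\in\{1,\dots,K\}$ are the labels, the means $\mu_k\in\mathcal H$ are arbitrary, and the $Y_i$ are independent $N(0,\Sigma)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put
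$$\delta=\min_{k\ne l}|\theta_k-\theta_l|,\qquad \varepsilon=\sqrt{\log n/n}.$$
All parameters may depend on $n$. We use two conditions, in which $A\ge3$ is fixed and unknown.

**(A1)** Each population has at least $n/A$ members, and $\max_k|\theta_k|\le A$.

**(A2)** For some integer $m\in[2n,An]$, we have $\lambda_m>0$ and $\sum_{j>m}\lambda_j\le An\lambda_m$.

Condition (A2) holds if $\lambda_j\asymp j^{-a}$ with $a>1$, or if $\lambda_j\asymp e^{-aj}$ with $a>0$. It also holds for every nonsingular covariance matrix of dimension between $2n$ and $An$, whatever its condition number.

Let $\nu$ be the probability measure on $[0,\infty)$ whose transform $r(\zeta)=\int\zeta(\zeta-\ell)^{-1}d\nu(\ell)$ satisfies
$$1-r(\zeta)=\frac1n\sum_j\frac{\lambda_jr(\zeta)}{\lambda_jr(\zeta)-\zeta},\qquad\zeta\in\mathbb C\setminus[0,\infty).\tag{1}$$
For finite rank, this is the law of Marchenko and Pastur (1967); see Silverstein (1995). For infinite rank, the laws of the truncations have means at most $\operatorname{tr}\Sigma/n$ and are therefore tight. Every limit satisfies (1), which has a unique positive solution for each $\zeta<0$. Thus $\nu$ is well defined.

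**Proposition 1.** *Under (A2), $\nu(\{0\})=0$, and $\log\ell$ has a density $\rho$ under $\nu$. This density is bounded and Hölder continuous of order $1/3$, with constants depending only on $A$.*

Define
$$\gamma=\frac13\Big(1+4\pi^2\int\rho(s)^3\,ds\Big),\qquad \delta^*=2\sqrt{\frac{\log n}{n\gamma}}.\tag{2}$$
Then $\gamma$ is at least $1/3$, is bounded above in terms of $A$, and is unchanged when $\Sigma$ is multiplied by a scalar. Up to normalization, $\int\rho^3$ is the free Fisher information of Voiculescu (1993). We call $n\gamma$ the *effective dimension*, because it equals $d$ when $\Sigma=I_d$ (Section 5).

## 3. Clustering Methodology

For $n\ge16$, set
$$\eta=\frac1{\log\log n},\qquad\kappa(x)=\frac{\sinh x}{\cosh x-\cos\eta}.$$
For a positive definite $n\times n$ matrix with spectral decomposition $B=\sum_ke^{s_k}u_ku_k^\top$, define
$$a_k=\frac1n\sum_l\kappa(s_k-s_l),\qquad T_i(B)=\sum_ka_ku_{ik}^2,\qquad\widehat\gamma(B)=\frac1n\sum_ka_k^2,\tag{3}$$
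where $u_{ik}$ is the $i$-th coordinate of $u_k$. Since $\kappa$ is odd, $\sum_iT_i(B)=\sum_ka_k=0$.

The $a_k$ are smoothed versions of the sums $n^{-1}\sum_{l\ne k}(e^{s_k}+e^{s_l})/(e^{s_k}-e^{s_l})$, which underlie the covariance estimator of Stein (1986). Ledoit and Wolf (2022) use a related smoothing.

**Algorithm SE: Scale Estimation**

**Input:** The Gram matrix $B^0=n^{-1}(\langle X_i,X_j\rangle)_{i,j\le n}$.

1. Let $x$ be the largest integer power of two not exceeding the $\lceil n/2\rceil$-th largest eigenvalue of $B^0$.
2. Set $h_i=[B^0(B^0+xI)^{-1}]_{ii}$ and $\widehat\theta_i^{\,0}=\frac12\log\{h_i/(1-h_i)\}$.
3. Set $B^1_{ij}=B^0_{ij}\exp(-\widehat\theta_i^{\,0}-\widehat\theta_j^{\,0})$ and $\widehat\gamma=\widehat\gamma(B^1)$.

**Output:** $\widehat\gamma$ and $\widehat\theta_i=\widehat\theta_i^{\,0}+T_i(B^1)/(2\widehat\gamma)$ for $i=1,\dots,n$.

Steps 1 and 2 are essentially the row normalization of Landa and Kluger (2023). We use it as a pilot, and the correction by $T_i$ gives the sharp constant.

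### 3.1. Methodology when the number of populations is unknown

**Algorithm RGS-I: Recursive Gap Splitting**

**Input:** The output of Algorithm SE. Start with the single group $\{1,\dots,n\}$.

1. Accept a group if the range of its $\widehat\theta_i$ is at most $3\varepsilon/\sqrt{\widehat\gamma}$.
2. Split each other group at the largest gap between its ordered $\widehat\theta_i$.
3. Repeat until every group is accepted.

**Output:** The accepted groups and their number $\widehat K$.

### 3.2. Methodology when the number of clusters is prescribed

**Algorithm RGS-II**

**Input:** The output of Algorithm SE and a number $J\le n$.

**Output:** The $J$ groups obtained by cutting the ordered $\widehat\theta_i$ at their $J-1$ largest gaps.

## 4. Analysis of the clustering algorithms without an oracle

**Definition 4.1.** An output is *perfect* if it equals the true partition. A family of outputs indexed by $J$ is *perfect and order preserving* (POP; Sarkar and Ghosh, 2020) if it is perfect for $J=K$, divides no population for $J<K$, and mixes no two populations for $J>K$.

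### 4.1. Above the threshold

**Theorem 1.** *Assume (A1) and (A2). Suppose that $K=1$ or $\liminf\delta/\delta^*>1$. Then, with probability tending to one, Algorithm RGS-I is perfect and Algorithm RGS-II is POP. In particular, $\mathbb P(\widehat K=K)\to1$.*

### 4.2. Below the threshold

Call the following the *two-scale problem*: $K=2$, $\mu_1=\mu_2=0$, $\theta_1=0$, $\theta_2=\delta$, and the labels are independent and uniform on $\{1,2\}$. Procedures may be randomized and may know $\delta$ and $(\lambda_j)$.

**Theorem 2.** *Consider the two-scale problem under (A2), with $\limsup\delta/\delta^*<1$.*

*(a) Every procedure that uses the data only through their inner products is perfect with probability tending to zero.*

*(b) Let $\mathcal H$ be infinite dimensional and let $\beta_n>0$ be arbitrary. For every procedure, there are covariance operators $\Sigma_n'$ with*
$$\sum_j|\lambda_j(\Sigma_n')-\lambda_j|\le\beta_n$$
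*under which it is perfect with probability tending to zero. If $\Sigma$ has infinite rank, $\Sigma_n'$ can be taken to have infinite rank.*

**Remark 1.** Part (a) covers $k$-means, methods based on sample principal component scores, and MMD methods with radial kernels. In part (b), for small enough $\beta_n$, every operator in the neighbourhood satisfies (A2) with $2A$ and has threshold $(1+o(1))\delta^*$. This follows from the continuity of $\gamma$ established in the proof of Proposition 1. Theorems 1 and 2 therefore match on that neighbourhood.

### 4.3. Arbitrary covariance operators

**Theorem 3.** *(a) Assume (A1), $\operatorname{rank}\Sigma\ge2n$ and $\liminf\delta/\sqrt{12\log n/n}>1$. Draw $\psi_1,\dots,\psi_{2n}$ independently from a centred Gaussian law with injective covariance, and replace each $X_i$ by $(\langle X_i,\psi_j\rangle)_{j\le2n}$. Then the conclusions of Theorem 1 hold.*

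*(b) Let $\mathcal H$ be infinite dimensional and $\limsup\delta/\sqrt{12\log n/n}<1$. For every procedure, there are covariance operators of infinite rank under which its probability of being perfect in the two-scale problem tends to zero.*

Any $2n$ linear measurements with nonsingular covariance can be used in (a), such as the values of the curves on a suitable grid. In the worst case, observing the entire curves does not improve even the constant.

### 4.4. Binary splitting with a fixed kernel

Algorithm BS of Chakrabarty et al. (2025) moves observations one at a time from $C_2$ to an initially empty $C_1$. Each move maximizes
$$d_w(C_1,C_2)=\frac{|C_1||C_2|}{|C_1|+|C_2|}\,\mathrm{MMD}^2(\widehat P_{C_1},\widehat P_{C_2}),$$
where $\widehat P_C$ is the empirical distribution of $C$. The best partition along the path is returned.

**Proposition 2.** *Let $P_1\ne P_2$ be fixed laws on $\mathcal H$ with the same support, and let both sample proportions have positive limits. Suppose that the kernel converges uniformly, in probability, to a bounded continuous characteristic kernel. Then there is $\alpha>0$ such that Algorithm BS misclassifies at least $\alpha n$ observations with probability tending to one.*

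This applies to $N(0,\Sigma)$ and $N(0,e^{2\delta}\Sigma)$ for any fixed $\Sigma\neq 0$ and $\delta>0$, with the Laplacian kernel and the median bandwidth. A two-cluster output of either CURBS algorithm is the output of Algorithm BS. Hence both are perfect with probability tending to zero in this case.

## 5. Examples

**Proposition 3.** *The effective dimension and the threshold take the following values.*

| Spectrum | $n\gamma$ | $\delta^*$ |
|---|---|---|
| $\lambda_j=e^{-aj}$, fixed $a>0$ | $\sim n/3$ | $\sim\sqrt{12\log n/n}$ |
| $\lambda_j\sim bj^{-2}$, a fixed sequence | $\sim n$ | $\sim\sqrt{4\log n/n}$ |
| $\Sigma=I_d$, $2n\le d\le An$ | $d$ | $\sqrt{4\log n/d}$ |

The first two rows contain the untruncated versions of Models 1(b) and 2(b) of Chakrabarty et al. (2025). The second also contains Brownian motion and the Brownian bridge. With its covariance unknown, a Brownian path is thus worth as much for scale clustering as $n$ independent coordinates.

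## 6. Epilogue

The results are asymptotic and assume exact arithmetic. The value of $\eta$ was chosen for the proofs, and we make no claim about small samples. The lower bound concerns equal means; differences in location can make clustering possible below $\delta^*$. Outside (A2), we have determined the minimax threshold but not the threshold of each spectrum. Non-Gaussian scores, additive measurement error and non-proportional covariances are not covered.

## 7. Proofs and technical details

Complete proofs follow the references, in the Supplementary Material.

## Supplementary Material

Throughout, $n$ is large and $C$ denotes a constant depending only on $A$. The notation $O(n^{-\infty})$ means $O(n^{-q})$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-\infty})$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors.

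The Gram matrix of the noise is
$$G=n^{-1}(\langle Y_i,Y_j\rangle)=n^{-1}\sum_j\lambda_jg_jg_j^\top,$$
with $g_j$ independent $N(0,I_n)$. For $B$ as in (3), let $F_B$ be the empirical distribution function of the $s_k$. Let $F$ be the distribution function of $\rho$. For $0<\operatorname{Im}\xi\le\pi$, put
$$c(\xi)=1-2r(e^\xi)=\int\frac{\ell+e^\xi}{\ell-e^\xi}\,d\nu(\ell),\qquad c_B(\xi)=\frac1n\sum_k\coth\frac{s_k-\xi}2.$$
We repeatedly use
$$\coth\frac{x-\mathrm iy}2=\frac{\sinh x+\mathrm i\sin y}{\cosh x-\cos y}.\tag{4}$$
In particular, $a_k=-\operatorname{Re}c_B(s_k+\mathrm i\eta)$.

### Proof of Proposition 1

We adapt the regularity argument of Biane (1997) to show that
$$|c(\xi)|\le C,\qquad|c'(\xi)|\le C(\operatorname{Im}\xi)^{-2/3}.\tag{5}$$
For $\operatorname{Im}\xi\ge1$ this follows from the integral defining $c$, so let $\operatorname{Im}\xi<1$. Put $\zeta=e^\xi$, $\omega=\zeta/r(\zeta)$ and $t_j=\lambda_j/(\lambda_j-\omega)$. Then $\operatorname{Im}\omega>0$, and (1) reads
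$$\zeta=\omega\Big(1-\frac1n\sum_jt_j\Big),\qquad c=-1+\frac2n\sum_jt_j.$$
The imaginary part of the first equation gives
$$\frac1n\sum_j|t_j|^2=1-\frac{\operatorname{Im}\zeta}{\operatorname{Im}\omega}<1.\tag{6}$$

If $\lambda_j>9|\omega|$, then $|t_j|>0.9$. By (6), the set $\mathcal J=\{j\le m:\lambda_j\le9|\omega|\}$ has at least $n/2$ elements. In particular, $|\omega|\ge\lambda_m/9$. Hence $r=\zeta/\omega\to0$ as $\zeta\to0$ along a ray, so $\nu(\{0\})=0$.

If $\lambda_j\ge|\omega|/2$, then $|t_j|\ge1/3$. Thus $\lambda_j<|\omega|/2$ for $j>m':=\max(m,9n)$. By (A2),
$$\sum_{j>m'}|t_j|\le\frac{2An\lambda_m}{|\omega|}\le Cn,\qquad\sum_{j>m'}\operatorname{Im}t_j\le\frac{4An\lambda_m\operatorname{Im}\omega}{|\omega|^2}.$$
The first bound and (6) give $|c|\le C$. For $j\in\mathcal J$ we have $\operatorname{Im}t_j\ge\lambda_m\operatorname{Im}\omega/(100|\omega|^2)$, so the second bound gives
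$$\operatorname{Im}c\le\frac Cn\sum_{j\le m'}\operatorname{Im}t_j\le C\Big\{\frac1n\sum_j(\operatorname{Im}t_j)^2\Big\}^{1/2}.$$
Now $d\zeta/d\omega=1-n^{-1}\sum t_j^2$. By (6), its real part is at least $2n^{-1}\sum(\operatorname{Im}t_j)^2$. Since $dr/d\xi=r-r^2\,d\omega/d\zeta$, we get $|c'|\le C(\operatorname{Im}c)^{-2}$. The gradient estimate for the positive harmonic function $\operatorname{Im}c$ also gives $|c'|\le C\operatorname{Im}c/\operatorname{Im}\xi$. Multiplying the first bound by the square of the second proves (5).

By (5), $c$ extends to the real axis and is uniformly Hölder continuous of order $1/3$. Stieltjes inversion gives the density $\rho=\operatorname{Im}c/(2\pi)$. ∎

We record two consequences. First,
$$\int(\operatorname{Re}c)^2\rho=\gamma,\qquad\int\operatorname{Re}(1-c^2)\,\rho=2\gamma.\tag{7}$$
To see this, integrate $c^3$ around the rectangle $[-R,R]\times[0,\pi]$ and take imaginary parts. The function $c$ is real on the top side and tends boundedly to $\mp1$ as $\operatorname{Re}\xi\to\pm\infty$. Hence $\int_{\mathbb R}\operatorname{Im}c^3=2\pi$. This says that $3\int(\operatorname{Re}c)^2\rho-4\pi^2\int\rho^3=1$, which gives (7).

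Second, *$\gamma$ is continuous*. Suppose that laws $\nu$ satisfying (A2) with the same $A$ converge weakly to a probability law on $(0,\infty)$. The densities $\rho$ converge locally uniformly by the Arzelà–Ascoli theorem, in $L^1$ by Scheffé's lemma, and in $L^3$ by boundedness. Therefore the values of $\gamma$ converge to the value given by (2) for the limit.

### Proof of Theorem 1

We need four lemmas. The first is a Marchenko–Pastur law that is uniform over (A2).

**Lemma 1.** *(a) W.o.p., $\|F_G-F\|_\infty\le C\eta^3$.*

*(b) If $\|F_B-F\|_\infty=O(\eta^3)$, then $\sup_s|c_B(s+\mathrm i\eta)-c(s+\mathrm i\eta)|=O(\eta^2)$, $\max_k|a_k|\le C$, and*
$$\widehat\gamma(B)=\gamma+o(1),\qquad\frac1n\sum_k\operatorname{Re}\{1-c_B(s_k+\mathrm i\eta)^2\}=2\gamma+o(1).$$

*Proof.* (a) Fix $x>0$ and let $Q=x(G+x)^{-1}$. Define $Q_j$ in the same way with the $j$-th summand of $G$ removed. Put
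$$q_j=g_j^\top Q_jg_j/n,\qquad\bar r=\mathbb E\operatorname{tr}Q/n,\qquad U_j(q)=\frac{\lambda_jq}{\lambda_jq+x},\qquad U=\frac1n\sum_jU_j.$$
The Sherman–Morrison formula gives $1-\bar r=n^{-1}\sum_j\mathbb EU_j(q_j)$. By (1), $r=r(-x)$ solves $r+U(r)=1$, and $q+U(q)$ has slope at least one.

We have $0\le\operatorname{tr}Q_j-\operatorname{tr}Q\le1$. By interlacing, changing one $Y_i$ changes $\operatorname{tr}Q$ by at most two, so $\operatorname{Var}(\operatorname{tr}Q)\le Cn$. As $\|Q_j\|\le1$, it follows that $\mathbb E|q_j-\bar r|\le Cn^{-1/2}$.

If $\bar r\ge n^{-1/4}$, the inequality $|U_j(q)-U_j(\bar r)|\le U_j(\bar r)|q-\bar r|/\bar r$ gives
$$|1-\bar r-U(\bar r)|\le Cn^{-1/4}U(\bar r).$$
Then $U(\bar r)\le2$ and $|\bar r-r|\le Cn^{-1/4}$. If $\bar r<n^{-1/4}$, concavity gives $1-\bar r\le U(\bar r+1/n)$. Then $r\le\bar r+1/n$, and the same bound holds.

Thus $|\mathbb Ec_G-c|\le Cn^{-1/4}$ on the line $\operatorname{Im}\xi=\pi$. Put $\eta'=\eta^6$. The same function is bounded by $C/\eta'$ for $\operatorname{Im}\xi\ge\eta'/2$. By the three-lines theorem,
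$$\sup_{\eta'\le\operatorname{Im}\xi\le\pi}|\mathbb Ec_G(\xi)-c(\xi)|\le(C/\eta')\,n^{-\eta'/(8\pi)}=o(\eta^3).$$
Integrating the real part along vertical segments gives $\sup_s|\int\sigma(t-s)\,d(\mathbb EF_G-F)(t)|=o(\eta^3)$, where
$$\sigma(x)=\frac1\pi\int_{\eta'}^\pi\frac{\sinh x\,dy}{\cosh x-\cos y}=\frac2\pi\arctan\Big(\tanh\frac x2\cot\frac{\eta'}2\Big).$$
Here $|\sigma|\le1$, and $|\sigma(x)-\operatorname{sign}x|\le C\eta^3$ for $|x|\ge\eta^3$. Since $F$ is Lipschitz, $\|\mathbb EF_G-F\|_\infty\le C\eta^3$.

Finally, changing one $Y_i$ changes $F_G(s)$ by at most $2/n$. The bounded differences inequality, applied at the $k/n$-quantiles of $F$, proves (a).

(b) The functions $x\mapsto\coth\{(x-\mathrm i\eta)/2\}$ and $s\mapsto c(s+\mathrm i\eta)$ have total variation at most $C/\eta$. Integration by parts gives the first claim, and (5) gives the second. In the two averages we may therefore replace $c_B$ by $c$, and then $F_B$ by $F$, at a cost $O(\eta^2)$. Replacing $c(s+\mathrm i\eta)$ by $c(s)$ costs $O(\eta^{1/3})$. Now apply (7). ∎

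We next set up the symmetry that handles the unknown means. Write $B^0=DG'D$, where $D=\operatorname{diag}(e^{\theta_{z_i}})$. Let $V\subset\mathbb R^n$ be the span of the indicators of the populations, and let $\Pi$ be the projection onto $V$. By (A1), $|\Pi e_i|^2\le A/n$.

The matrices $G'$ and $G$ have the same compression to $V^\perp$, so $\|F_{G'}-F_G\|_\infty\le K/n$. The law of $G'$ is invariant under conjugation by rotations that fix $V$ pointwise. We may thus write
$$G'=OG_0O^\top,$$
where $G_0$ has the law of $G'$, and $O$ is an independent Haar element of $SO(V^\perp)$ acting trivially on $V$. In Lemmas 2–4 we condition on a $G_0$ with $\|F_{G_0}-F\|_\infty\le C\eta^3$.

We use concentration on the rotation group (Meckes, 2019, Chapter 5). If $f$ is $L$-Lipschitz for the Hilbert–Schmidt distance or its geodesic version, then
$$\mathbb P\{|f(O)-\mathbb Ef(O)|>t\}\le C\exp\{-nt^2/(CL^2)\}.\tag{8}$$

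**Lemma 2.** *Fix $C_0$. With probability tending to one,*
$$T_i(e^\Theta G'e^\Theta)=T_i(G')+2\gamma\vartheta_i+o(\varepsilon)$$
*uniformly over $i$ and over all $\Theta=\operatorname{diag}(\vartheta)$ with $\max_j|\vartheta_j|\le C_0\varepsilon$ and $|\vartheta|\le1/\eta$.*

*Proof.* Let $M$ be a fixed complex symmetric matrix with $\|M\|\le1$, and let $N=OMO^\top$. Then
$$\mathbb EN=\Pi M\Pi+\frac{\operatorname{tr}\{(I-\Pi)M\}}{n-K}(I-\Pi).$$
Hence $\mathbb EN_{ij}=1\{i=j\}\operatorname{tr}M/n+O(1/n)$. The entries of $N$ are $2$-Lipschitz in $O$, so (8) gives $\mathbb E|N_{ij}|^4\le Cn^{-2}$ for $i\ne j$. The function $(\sum_{j\ne i}|N_{ij}|^4)^{1/4}$ is also $2$-Lipschitz. Therefore, with probability at least $1-n^{-2}$, for all $i$,
$$|N_{ii}-\operatorname{tr}M/n|\le C\varepsilon,\qquad\sum_{j\ne i}|N_{ij}|^4\le C/n.\tag{9}$$

Write $R_B(\zeta)=\zeta(\zeta-B)^{-1}$. Let $s_l$ be the ordered log-eigenvalues of $G'$, and put $\zeta_l=e^{s_l+\mathrm i\eta}$. These depend only on $G_0$, and $\|R_{G'}(\zeta_l)\|\le1/\sin\eta$. We work on the event that (9) holds for the $2n$ matrices $\sin\eta\,R_{G'}(\zeta_l)$ and their squares.

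Let $B=e^\Theta G'e^\Theta$. Its ordered log-eigenvalues are $s_l+\beta_l$ with $|\beta_l|\le2C_0\varepsilon$. By (4),
$$T_i(B)=1-\frac2n\sum_l\operatorname{Re}R_B(e^{\beta_l}\zeta_l)_{ii}.$$
Fix $l$, and put $R=R_{G'}(\zeta_l)$ and $\Theta'=\Theta-\beta_lI/2$. Then
$$R_B(e^{\beta_l}\zeta_l)=e^{-\Theta'}(R^{-1}+e^{-2\Theta'}-I)^{-1}e^{-\Theta'}.$$
By a Neumann expansion, its $i$-th diagonal entry is
$$R_{ii}-2\vartheta_i(R_{ii}-R_{ii}^2)+2\sum_{j\ne i}\vartheta_jR_{ij}^2+\beta_l(R-R^2)_{ii}+O(\varepsilon^2\eta^{-3}).$$
By (9) and Cauchy–Schwarz, the sum over $j$ is $O(n^{-1/2}\eta^{-3})=o(\varepsilon)$. Also by (9), the term containing $\beta_l$ is independent of $i$ up to $o(\varepsilon)$. In the coefficient of $\vartheta_i$, we may replace $R_{ii}$ by $r_l=\operatorname{tr}R/n$ at a total cost $o(\varepsilon)$.

Since $4(r_l-r_l^2)=1-c_{G'}(s_l+\mathrm i\eta)^2$, Lemma 1(b) gives
$$T_i(B)=T_i(G')+2\gamma\vartheta_i+b+o(\varepsilon),$$
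with $b$ independent of $i$. Average over $i$. Both $T$-averages vanish, and $|n^{-1}\sum\vartheta_i|\le n^{-1/2}/\eta$. Hence $b=o(\varepsilon)$. ∎

**Lemma 3.** *Let $\tau_i=T_i(G')/(2\sqrt\gamma\,\varepsilon)$.*

*(a) $\max_i|\tau_i|\le1+o_P(1)$.*

*(b) For each fixed nonempty open interval $\mathcal I\subset(-1,1)$ there is $\alpha>0$ such that, with probability tending to one, every population has at least $n^\alpha$ members with $\tau_i\in\mathcal I$.*

*Proof.* We start with a tail estimate. Let $M'$ be symmetric of dimension $n(1+o(1))$, with
$$\|M'\|\le C,\qquad\operatorname{tr}M'=o(n\varepsilon),\qquad\operatorname{tr}M'^2=n(\gamma+o(1)).\tag{10}$$
For $u$ uniform on the unit sphere and fixed $y>0$, we claim that
$$\mathbb P(\pm u^\top M'u\ge2y\sqrt\gamma\,\varepsilon)=n^{-y^2+o(1)}.\tag{11}$$
Write $u=g/|g|$ with $g$ standard normal. The event is $\{Q\ge0\}$, where $Q=g^\top(\pm M'-2y\sqrt\gamma\,\varepsilon I)g$. For every fixed real $t$,
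$$\log\mathbb E\exp(t\varepsilon Q/\sqrt\gamma)=\{t^2-2yt+o(1)\}\log n.$$
The Gärtner–Ellis theorem gives (11).

Let $M=\sum_ka_ku_ku_k^\top$ be computed from $G_0$, so that $T_i(G')=(OMO^\top)_{ii}$. By Lemma 1(b), the compression of $M$ to $V^\perp$ satisfies (10). Each $e_i$ is within $Cn^{-1/2}=o(\varepsilon)$ of a unit vector in $V^\perp$. Part (a) follows from (11) and a union bound.

For (b), fix a population. Take the reflection that exchanges its normalized indicator with one of its coordinate vectors. It maps the other coordinate vectors $e_i$ of that population to orthonormal vectors $f_i\in V^\perp$ with $|f_i-e_i|\le Cn^{-1/2}$. With $v_i=O^\top f_i$, we have $T_i(G')=v_i^\top Mv_i+o(\varepsilon)$.

Reveal $\lfloor n/\log n\rfloor$ of the $v_i$ in turn. Given its predecessors, $v_i$ is uniform on the unit sphere of their orthogonal complement in $V^\perp$. As long as all predecessors satisfy $|v_j^\top Mv_j|\le C\varepsilon$, the compression of $M$ to that complement satisfies (10). By (a), this proviso holds throughout with probability tending to one.

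Choose $0<y<y'<1$ with $[y,y']$ or $[-y',-y]$ inside $\mathcal I$. By (11), the conditional probability of $\tau_i\in\mathcal I$ is at least $n^{-y^2-o(1)}$ at each step. Comparison with a binomial variable proves (b) for any $\alpha<1-y^2$. ∎

**Lemma 4.** *There is a random $\theta_0$ such that the errors $\vartheta_i=\theta_{z_i}+\theta_0-\widehat\theta_i^{\,0}$ satisfy $\max_i|\vartheta_i|\le C\varepsilon$ and $|\vartheta|\le1/\eta$ with probability tending to one.*

*Proof.* The ordered eigenvalues of $B^0$ and $G_0$ agree within a factor $e^{2A}$. Given $G_0$, the number $x$ in Algorithm SE thus has at most $C$ possible values, all comparable to the median eigenvalue of $G_0$. It suffices to treat one fixed value.

Put $b_k=e^{-2\theta_k}$ and $N=(D^{-2}+G'/x)^{-1}$. Then $\|N\|\le C$ and $1-h_i=b_{z_i}N_{ii}$, so
$$\widehat\theta_i^{\,0}=\theta_{z_i}+\tfrac12\log(1/N_{ii}-b_{z_i}).\tag{12}$$
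Let $\Omega$ be antisymmetric and vanish on $V$. Along $O\mapsto e^{t\Omega}O$, the derivative of $N$ is
$$\dot N=[\Omega,N]+N[\Omega,D^{-2}]N,\tag{13}$$
where $[\cdot,\cdot]$ is the commutator. Hence $e^\top Nf$ is $C$-Lipschitz in $O$ for unit vectors $e,f$.

Let $V_k$ consist of the vectors in $V^\perp$ supported on population $k$. Rotations of $V_k$ commute with $D$. Therefore $\alpha_k=\mathbb E\,e^\top Ne$ is the same for all unit $e\in V_k$, and $\mathbb E\,e^\top Nf=0$ for $f\in V_l$ with $l\ne k$. Also $\mathbb EN_{ii}=\alpha_{z_i}+O(n^{-1/2})$. Since $N\succeq C^{-1}(I+G'/x)^{-1}$ and half of the eigenvalues of $G'$ are at most $Cx$, we have $\alpha_k\ge1/C$.

Take $\Omega=ef^\top-fe^\top$ with unit $e\in V_k$ and $f\in V_l$. Haar invariance gives $\mathbb E\dot N=0$. By (13),
$$\alpha_l-\alpha_k+(b_l-b_k)\,\mathbb E\{(e^\top Ne)(f^\top Nf)+(e^\top Nf)^2\}=0.$$
By (8), the expectation is $\alpha_k\alpha_l+O(1/n)$. Thus the numbers $q_k=1/\alpha_k-b_k$ agree up to $O(1/n)$.

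Half of the eigenvalues of $B^0$ are at least $x/C$, so $n^{-1}\sum h_i\ge1/C$. Since $\mathbb Eh_i=\alpha_{z_i}q_{z_i}+O(n^{-1/2})$, it follows that $q_1\ge1/C$.

Set $\theta_0=\frac12\log q_1$. By (8), $\max_i|N_{ii}-\alpha_{z_i}|\le C\varepsilon$ with probability tending to one. On that event, (12) gives $|\vartheta_i|\le C(|N_{ii}-\alpha_{z_i}|+1/n)$. Finally, $\mathbb E\sum_i(N_{ii}-\alpha_{z_i})^2\le C$, and Markov's inequality bounds $|\vartheta|$. ∎

We now prove the theorem. With $\vartheta$ from Lemma 4, $B^1=e^{-2\theta_0}e^\Theta G'e^\Theta$. The statistics (3) are invariant under scalar multiples. Since $F$ is Lipschitz, Lemma 1(b) applies to $e^\Theta G'e^\Theta$ and gives $\widehat\gamma=\gamma+o_P(1)$. Lemmas 2 and 3(a) then give, uniformly in $i$,
$$\widehat\theta_i=\theta_0+\theta_{z_i}+\tfrac12\delta^*\{\tau_i+o_P(1)\}.$$
Apply Lemma 3(b) to the intervals of an arbitrarily fine fixed partition of $(-1,1)$. Together with Lemma 3(a), this shows the following.

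- Within one population, the range is $(1+o_P(1))\delta^*$ and every gap is $o_P(\delta^*)$.
- Different populations occupy disjoint intervals, at distance at least $\delta-(1+o_P(1))\delta^*$. This exceeds a fixed positive multiple of $\delta^*$.
- A union of two or more populations has range at least $(2-o_P(1))\delta^*$.

The acceptance level of RGS-I is $(3/2+o_P(1))\delta^*$. So the algorithm accepts each single population and splits each larger union between populations. Moreover, the $K-1$ largest gaps are exactly those between populations, so RGS-II is POP. ∎

### Proof of Theorem 2

We first reduce part (a) to finite rank. Write $G=H+H'$, where $H=n^{-1}\sum_{j\le m}\lambda_jg_jg_j^\top$. The matrix $H$ has a density and is independent of $H'$. By continuity of translation in $L^1$, the law of $G$ truncated at rank $d$ converges in total variation to that of $G$ as $d\to\infty$, for fixed $n$. Truncation preserves (A2), and $\gamma$ is continuous. We may therefore assume that $\Sigma$ has finite rank $d\ge m$. None of the estimates below depends on $d$.

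Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Polar decomposition of a Gaussian matrix (Muirhead, 1982, Chapter 2) shows that the density of $G$ on the positive definite cone is
$$p_d(G)\propto(\det G)^{(d-n-1)/2}\int\exp\{-\tfrac n2\operatorname{tr}(GU^\top\Lambda^{-1}U)\}\,dU,\tag{14}$$
where $U$ is a uniform $d\times n$ orthonormal frame. Put $p(G)=p_d(G)(\det G)^{(n+1)/2}$. This is the density with respect to $(\det G)^{-(n+1)/2}dG$, a measure invariant under all maps $G\mapsto MGM^\top$ with $M$ invertible.

Let $G_{i,t}$ be $G$ with its $i$-th row and its $i$-th column each multiplied by $e^{-t}$. Define the normalized score
$$S_i(G)=n^{-1}\,\partial_t\log p(G_{i,t})\big|_{t=0}.$$
The following lemma is the main step.

**Lemma 5.** *For a suitable $C$, the function $\mathcal R_i(G)=(|S_i(G)-T_i(G)|-C\eta^{1/16}\varepsilon)_+$ satisfies $\mathbb E\mathcal R_i(G)=O(n^{-\infty})$.*

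*Proof.* The function $p$ is orthogonally invariant. Put
$$\Psi(s)=-\tfrac2n\log p(\operatorname{diag}(e^{s_1},\dots,e^{s_n})),\qquad w=\nabla\Psi.$$
First-order perturbation of the eigenvalues gives $S_i=\sum_kw_ku_{ik}^2$. We must compare $w$ with the vector $a$ of (3).

*Step 1: Integration by parts.* The unordered log-eigenvalues have density proportional to $e^{-n\Psi/2}\prod_{k<l}|\sinh\{(s_k-s_l)/2\}|$. Integration by parts gives a form of the Stein–Haff identity (Haff, 1979; Stein, 1986):
$$\mathbb E\langle w,v\rangle=\frac2n\mathbb E\operatorname{div}v+\frac1n\mathbb E\sum_{k<l}(v_k-v_l)\coth\frac{s_k-s_l}2.\tag{15}$$
It holds for $C^1$ fields $v$ which, with their derivatives, grow at most polynomially in $\sum e^{s_k}$. Indeed, by (14), the density is locally Lipschitz, decays exponentially as any $s_k\to-\infty$, and decays doubly exponentially as any $s_k\to\infty$. Formula (14) also shows that $w$ and its derivatives have polynomial growth in $\sum e^{s_k}$.

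*Step 2: One-sided curvature bounds.* Let $p_m$ be the density of $H$, extended by zero outside the cone. Since $(m-n-1)/2>2$, it is $C^2$ with bounded derivatives. The integral in (14) is log-convex in $G$. Hence, for symmetric $\Delta$,
$$\partial_\Delta^2\log p_m(H)\ge-\tfrac12(m-n-1)\operatorname{tr}\{(H^{-1}\Delta)^2\}.$$
Differentiating $p_d(G)=\mathbb E\,p_m(G-H')$ twice gives
$$\partial_\Delta^2\log p_d(G)=\mathbb E\{\partial_\Delta^2\log p_m(H)\mid G\}+\operatorname{Var}\{\partial_\Delta\log p_m(H)\mid G\}.$$
We have $H^{-1}\preceq\Upsilon G^{-1}$, where $\Upsilon=1+\|H'\|\|H^{-1}\|$. Dropping the variance therefore yields
$$-\tfrac2n\partial_\Delta^2\log p(G)\le L\operatorname{tr}\{(G^{-1}\Delta)^2\},\qquad L=\tfrac mn\mathbb E(\Upsilon^2\mid G).\tag{16}$$
By orthogonal invariance, $L$ is a function of $s$.

We bound $L$ by standard Gaussian matrix estimates (Davidson and Szarek, 2001). Chevet's inequality and (A2) give $\mathbb E\|H'\|^{1/2}\le(1+\sqrt A)\sqrt{\lambda_m}$, and $\|H'\|^{1/2}$ has Gaussian concentration at scale $\sqrt{\lambda_m/n}$. Also $H\succeq\lambda_mn^{-1}\sum_{j\le2n}g_jg_j^\top$. The Wishart matrix $n^{-1}\sum_{j\le2n}g_jg_j^\top$ has smallest eigenvalue at least $1/C$ w.o.p., and the diagonal entries of its inverse have the law of $n/\chi^2_{n+1}$.

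Thus $\Upsilon\le C$ w.o.p., and each moment of $\Upsilon$ is at most polynomial in $n$. By Cauchy–Schwarz, every moment of $(\Upsilon^2-C^2)_+$ is $O(n^{-\infty})$. Conditional Jensen now gives
$$L\le C\ \text{ w.o.p.},\qquad\mathbb EL^q=O(1)\ \text{ for every }q.\tag{17}$$

Apply (16) at $G=\operatorname{diag}(\ell_k)$, where $\ell_k=e^{s_k}$. Diagonal directions give the first inequality in (18) below. For the second, take $\Delta=\sqrt{\ell_k\ell_l}\,(e_ke_l^\top+e_le_k^\top)$. Along $G+t\Delta$, the two affected eigenvalues move by $\pm t^2\ell_k\ell_l/(\ell_k-\ell_l)+O(t^4)$. We obtain
$$\nabla w\preceq LI+\operatorname{diag}(w),\qquad(w_k-w_l)\coth\frac{s_k-s_l}2\le2L+w_k+w_l.\tag{18}$$

*Step 3: Crude bounds on $w$.* Take $v_k=w_k^{2q-1}$ in (15), with $q$ a positive integer. The quotient $(v_k-v_l)/(w_k-w_l)$ lies between $0$ and $(2q-1)\max(|w_k|,|w_l|)^{2q-2}$. By (18),
$$\mathbb E\sum_kw_k^{2q}\le C_q\,\mathbb E\sum_k(L+|w_k|)w_k^{2q-2}.$$
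Young's inequality and (17) give $\mathbb E\sum_kw_k^{2q}=O(n)$.

Next let $\bar w=n^{-1}\sum w_k$, and take $v_k=\bar w^{2q-1}$ for all $k$. By (15) and (18),
$$\mathbb E\bar w^{2q}\le4qn^{-2}\,\mathbb E\{\bar w^{2q-2}(L+|\bar w|)\}.$$
Hölder's inequality gives $\mathbb E\bar w^{2q}=O(n^{-2q})$. Since $q$ is arbitrary, w.o.p.
$$W:=\max_k|w_k|\le n^{1/10},\qquad|\bar w|\le n^{-1/2}.\tag{19}$$

*Step 4: Comparison of $w$ with $a$.* Put
$$f_k=-\operatorname{Re}c(s_k+\mathrm i\eta),\qquad v=w-f,\qquad\Phi=|v|^2/n.$$
By (5), $|f_k|\le C$, and both $|\partial_kf_k|$ and $|(f_k-f_l)\coth\{(s_k-s_l)/2\}|$ are at most $C\eta^{-2/3}$. Decompose
$$\coth\frac x2=\kappa(x)+\chi(x)\coth\frac x2,\qquad\chi(x)=\frac{1-\cos\eta}{\cosh x-\cos\eta}\in[0,1].$$
Note that $n^{-1}\sum_{k<l}(v_k-v_l)\kappa(s_k-s_l)=\langle a,v\rangle$.

Let $Z=(\Phi-\eta^{1/4})_+$ and $q\ge2$. Applying (15) to the field $Z^qv$ and dividing by $n$ gives
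$$\mathbb E(Z^q\,\Xi)=4qn^{-3}\,\mathbb E\{Z^{q-1}v^\top(\nabla v)v\},\tag{20}$$
where
$$\Xi=\frac{\langle w-a,v\rangle}n-\frac{2\operatorname{div}v}{n^2}-\frac1{n^2}\sum_{k<l}\chi(s_k-s_l)(v_k-v_l)\coth\frac{s_k-s_l}2.$$

Consider the event on which $L\le C$, (19) and the conclusion of Lemma 1(a) all hold. On it, Lemma 1(b) gives $\max_k|a_k-f_k|\le C\eta^2$ and
$$\frac1n\sum_l\chi(s_k-s_l)=\tan(\eta/2)\operatorname{Im}c_G(s_k+\mathrm i\eta)\le C\eta.$$
Also $\nabla v\preceq Cn^{1/10}I$, $\Phi\le Cn^{1/5}$ and $n^{-1}\sum|w_k|\le C+\sqrt\Phi$. Using (18), we get
$$\Xi\ge\Phi-C\eta^2\sqrt\Phi-Cn^{-9/10}-C\eta(\eta^{-2/3}+\sqrt\Phi)\ge\Phi/2-C\eta^{1/3}.$$
Hence $Z^q\Xi\ge Z^{q+1}/2$ on this event. Moreover, $4n^{-3}v^\top(\nabla v)v\le1/n$ on it.

The complementary event has probability $O(n^{-\infty})$. There, (18) still bounds $-\Xi$ and $v^\top(\nabla v)v$ from above by polynomials in $n$, $L$ and $W$, and $Z$ has such a bound too. By Cauchy–Schwarz and the moment bounds of Steps 2 and 3, (20) implies
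$$\mathbb EZ^{q+1}\le2qn^{-1}\,\mathbb EZ^{q-1}+O(n^{-\infty}).$$
Hölder's inequality gives $(\mathbb EZ^{q+1})^{1/(q+1)}=O(n^{-1/2})$. Since $q$ is arbitrary, $\Phi\le2\eta^{1/4}$ w.o.p. Therefore
$$|w-a|^2\le Cn\eta^{1/4}\quad\text{w.o.p.}\tag{21}$$

*Step 5: Averaging over eigenvectors.* Given $s$, the vector $(u_{ik}^2)_k$ has the law of $(\xi_k^2/|\xi|^2)_k$, with $\xi$ standard normal. Thus $S_i-T_i$ has the law of
$$\bar w+|\xi|^{-2}\sum_k(w_k-a_k-\bar w)\xi_k^2.$$
The coefficients sum to zero. By (19) and (21), w.o.p. their Euclidean norm is at most $C\sqrt n\,\eta^{1/8}$ and their maximum modulus is at most $Cn^{1/10}$. Also $|\xi|^2\ge n/2$ w.o.p. Bernstein's inequality, with failure probability $2\exp(-\eta^{-1/8}\log n)$, gives $|S_i-T_i|\le C\eta^{1/16}\varepsilon$ w.o.p.

Finally, $|S_i-T_i|\le W+C/\eta$ always. Cauchy–Schwarz completes the proof. ∎

*Proof of part (a).* The observed Gram matrix is $B^0=DGD$, with $G$ independent of $z$. Its density with respect to the invariant measure is $p(D^{-1}B^0D^{-1})$. Put
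$$\mathcal L_i(t)=p(G_{i,t})/p(G).$$
If $z_i=1$, the likelihood ratio for changing that label to $2$ is $\mathcal L_i(\delta)$. Hence the posterior probability of the true label vector satisfies
$$\pi(z\mid B^0)\le\Big\{\sum_{i:z_i=1}\mathcal L_i(\delta)\Big\}^{-1}.\tag{22}$$
We show that this sum diverges in probability. We may condition on labels with at least $n/3$ members in each population, so that Lemmas 2 and 3 apply with $G'=G$.

Invariance of the reference measure gives $\mathbb E\{\mathcal R_i(G_{i,t})\mathcal L_i(t)\}=\mathbb E\mathcal R_i(G)$. By Lemma 5 and Markov's inequality, w.o.p.
$$n\sum_i\int_0^\delta\mathcal R_i(G_{i,t})\,1\{\mathcal L_i(t)\ge n^{-10}\}\,dt\le1.\tag{23}$$
We have $\partial_t\log\mathcal L_i(t)=nS_i(G_{i,t})$. Lemma 2 gives $T_i(G_{i,t})=T_i(G)-2\gamma t+o(\varepsilon)$, uniformly in $i$ and $t\le\delta$. Write $t=y\delta^*$. By (23), until $\mathcal L_i$ first reaches $n^{-10}$,
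$$\log\mathcal L_i(t)=ntT_i(G)-n\gamma t^2+o(\log n)=\{4y(\tau_i-y)+o(1)\}\log n.\tag{24}$$
Since $y\le1$, Lemma 3(a) shows that the right side exceeds $-9\log n$. By continuity, the level $n^{-10}$ is never reached. Thus, with probability tending to one, (24) holds at $t=\delta$ for every $i$.

Choose a fixed $y_0<1$ with $\delta/\delta^*\le y_0$ for large $n$. By Lemma 3(b), at least $n^\alpha$ members of population 1 have $\tau_i>y_0$. Each of them has $\mathcal L_i(\delta)\ge n^{-o(1)}$. By (22), $\pi(z\mid B^0)\to0$ in probability.

An output partition corresponds to at most two label vectors. So, for every procedure and every $u>0$,
$$\mathbb P(\text{perfect})\le\mathbb P\{\pi(z\mid B^0)>u\}+2u.$$
Letting $n\to\infty$ and then $u\to0$ proves (a).

*Proof of part (b).* Here $\Sigma$ may again have infinite rank. Let $\Gamma$ be an injective covariance operator of trace one. Draw $\phi_1,\phi_2,\dots$ independently from $N(0,\Gamma)$, and set
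$$\Sigma'=\sum_j\lambda_j\,\phi_j\otimes\phi_j,\qquad X_i=e^{\theta_{z_i}}\sum_j\sqrt{\lambda_j}\,(g_j)_i\,\phi_j.$$
Given the $\phi_j$, this is the two-scale problem with covariance $\Sigma'$. Almost surely, $\Sigma'$ has the same rank as $\Sigma$.

Given instead $z$ and the $g_j$, the data are centred Gaussian with $\operatorname{Cov}(X_i,X_{i'})=n(DGD)_{ii'}\Gamma$. They can therefore be simulated from $DGD$ alone. By (a), the success probability of any procedure, averaged over $\Sigma'$, tends to zero for any sequence of operators $\Gamma$.

Now fix $n$ and let $\|\Gamma\|\to0$. Then $\langle\phi_j,\phi_k\rangle\to1\{j=k\}$ in probability. For fixed $d$, the leading $d$ eigenvalues of $\sum_{j\le d}\lambda_j\phi_j\otimes\phi_j$ thus converge to $\lambda_1,\dots,\lambda_d$. The remaining terms raise the eigenvalues by a total amount whose mean is $\sum_{j>d}\lambda_j$.

We can therefore choose $\Gamma$ so that $\sum_j|\lambda_j(\Sigma')-\lambda_j|\le\beta_n$ with probability at least $1/2$. Some $\Sigma'$ in this event, of the same rank as $\Sigma$, has success probability at most twice the average. ∎

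### Proof of Theorem 3

(a) Given the $\psi_j$, the new observations follow our model in $\mathbb R^{2n}$, with the same scales and with covariance $(\langle\Sigma\psi_j,\psi_k\rangle)_{j,k}$. The vectors $\Sigma^{1/2}\psi_j$ are independent Gaussian vectors whose support has dimension at least $2n$. Hence this matrix is almost surely nonsingular, and (A2) holds with $m=2n$.

Since $\gamma\ge1/3$, the threshold is at most $\sqrt{12\log n/n}$. Theorem 1 holds along every admissible sequence of parameters, hence uniformly over these covariance matrices. Averaging over the $\psi_j$ proves (a).

(b) Apply Theorem 2(b) with $\lambda_j=e^{-j}$, for which $\gamma\to1/3$ by Proposition 3. ∎

### Proof of Proposition 2

Let $\varphi$ be the feature map of the limiting kernel, and let $m_1\ne m_2$ be the mean embeddings of $P_1$ and $P_2$. The function
$$f(x)=\|\varphi(x)-m_2\|^2-\|\varphi(x)-m_1\|^2$$
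is continuous, and $\int f\,dP_1=\|m_1-m_2\|^2=:2b>0$. The open set $\{f>b\}$ meets the common support, so it has positive $P_2$-probability.

Suppose that the output $(C_1,C_2)$ differs from populations 1 and 2, in this order, in fewer than $\alpha n$ observations. For small $\alpha$, outside an event of vanishing probability, $C_2$ then contains an observation $x$ with $f(x)>b$. By Remark 1 of Chakrabarty et al. (2025), moving $x$ to $C_1$ changes $d_w$ by
$$d_w(C_2\setminus\{x\},\{x\})-d_w(C_1,\{x\}).$$
By boundedness of the kernel and the law of large numbers in its Hilbert space, this equals $f(x)+O(\alpha)+o_P(1)$, uniformly in $x$ and in such partitions. It is positive for small $\alpha$.

The next greedy move would therefore increase $d_w$, contradicting the choice of the output. The other matching of clusters to populations is symmetric. ∎

### Proof of Proposition 3

*Exponential decay.* In the notation of the proof of Proposition 1, $\operatorname{Im}c=2n^{-1}\sum\operatorname{Im}t_j$. Only $O(1)$ indices have $\lambda_j/|\omega|\in[1/2,2]$, and each of them has $|t_j|\le\sqrt n$ by (6). The others satisfy $\operatorname{Im}t_j\le4\min(\lambda_j/|\omega|,|\omega|/\lambda_j)$, and these bounds sum to $O(1)$. Hence $\sup\rho=O(n^{-1/2})$ and $\gamma\to1/3$.

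*Quadratic decay.* Rescale so that $\lambda_j\sim\{2n/(\pi j)\}^2$ as $j\to\infty$. For $q,x>0$,
$$\frac1n\sum_j\frac{\lambda_jq}{\lambda_jq+x}\to\int_0^\infty\frac{du}{1+(x/q)(\pi u/2)^2}=\sqrt{q/x}.$$
So $r(-x)$ converges to the root in $(0,1)$ of $x(1-r)^2=r$. This root tends to $0$ as $x\to0$ and to $1$ as $x\to\infty$. Therefore $\nu$ converges weakly to a probability law on $(0,\infty)$. Solving the quadratic at $x=-\ell$ gives the limiting density
$$\rho(\log\ell)=\frac{\sqrt{4\ell-1}}{2\pi\ell},\qquad\ell>1/4.$$
Substituting $y=4\ell$,
$$4\pi^2\int\rho^3=\frac{32}\pi\int_1^\infty\frac{(y-1)^{3/2}}{y^4}\,dy=2.$$
By continuity, $\gamma\to1$.

*White noise.* With $\alpha=d/n$, equation (1) becomes $r^2+(\alpha-1-\zeta)r+\zeta=0$. Hence $\operatorname{Re}c(\log\ell)=\alpha-\ell$ on the support of $\nu$. This Marchenko–Pastur law has mean $\alpha$ and variance $\alpha$, so (7) gives $\gamma=\alpha$. ∎
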